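# Maximizing Nonnegative Polynomials in the Edges of a Cut: The Threshold Is $2^{1-d}$ for Large Degree $d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goemans and Williamson gave a .878-approximation algorithm for nonnegative linear forms in the quantities $1\pm y_iy_j$, where $y\in\{-1,1\}^n$. They also gave a .796-approximation algorithm for a restricted class of nonnegative quadratic forms in these quantities. We consider arbitrary polynomials of degree $d$ in $1\pm y_iy_j$ with nonnegative coefficients. For all sufficiently large $d$, and for $d=2$, we give a randomized algorithm with performance guarantee $2^{1-d}$, up to an arbitrarily small loss from finite precision. For every $d\ge2$, any better constant is NP-hard to achieve. The algorithm for large $d$ rounds a semidefinite program with a sine function, and its analysis rests on a new product inequality for correlated Gaussians. We also determine the threshold for sums of $p$th powers of cut weights, for every real $p\ge1$. It is $2^{1-p}$ precisely when $p\ge\pi/2$; for smaller $p$ the matching hardness assumes the Unique Games Conjecture.

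## 1. Introduction

Suppose we are given a graph and a weighted list of sets of at most $d$ edges each. A cut earns the weight of a set if it contains *every* edge of the set, and we wish to earn as much as possible. If we also allow a set to ask that some of its edges be uncut, we obtain the program

$$
(Q_d)\qquad \text{Max}\ \sum_{C}w_C\prod_{(i,j,s)\in C}\frac{1+s\,y_iy_j}{2}\qquad\text{subject to: } y_i\in\{-1,1\}\quad\forall i\in V.
$$

Here $w_C\ge0$, each $s$ is a sign, and each *term* $C$ has at most $d$ factors.

The case $d=1$ contains MAX CUT, and the hyperplane rounding of Goemans and Williamson [1995] approximates it within $\alpha=.878\ldots$. For MAX DICUT they introduce a program $(Q'')$, whose objective they call a nonnegative *restricted* quadratic form in $1\pm y_iy_j$. The restriction is that the two factors of a term share a variable. Their guarantee for $(Q'')$ is $\beta=.796\ldots$. We ask what becomes of the sequence $\alpha,\beta,\dots$ when the restriction is dropped and the degree grows.

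Both $\alpha$ and $\beta$ are optimal for their programs under the Unique Games Conjecture [Khot et al. 2007; De and Mossel 2013], a proof of which has recently been announced [OpenAI 2026]. If every factor of every term contains one fixed variable, then $(Q_d)$ is the problem of satisfying conjunctions of $d$ literals. For that problem, Zwick [1998; 2002] obtained the optimal ratio $\frac12$ when $d=3$. For large $d$, work of Charikar et al. [2009] was sharpened by Bakshi [2026] and Makarychev [2026] to the asymptotically optimal ratio $d/2^d$. For conjunctions of $d$ parities of *three* variables, on the other hand, the ratio $2^{-d}$ of a random assignment cannot be improved [Chan 2016].

The program $(Q_d)$ lies between these two problems, and its threshold does not seem to have been studied. A term may involve $2d$ variables, so the general algorithms just cited guarantee about $2d/4^d$, which is no better than a random assignment. The criterion of Hast [2005] shows that a random assignment can be beaten by some margin. We show that the right margin is a factor of exactly two.

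**Theorem 1.1.** *There is an absolute constant $d_0$ with the following property. For $d=2$ and for every $d\ge d_0$, and for every $\epsilon>0$, a randomized polynomial-time algorithm finds a solution of $(Q_d)$ whose expected value is at least $(1-\epsilon)2^{1-d}$ times the optimum.*

**Theorem 1.2.** *For every fixed $d\ge2$ and $\epsilon>0$, it is NP-hard to approximate $(Q_d)$ within $2^{1-d}+\epsilon$, even if all signs $s$ are $-1$.*

Our main contribution is the case $d\ge d_0$. We have not computed $d_0$, and we do not settle $(Q_d)$ for $3\le d<d_0$. The case $d=2$ is close to Zwick's theorem, and we derive it from recent orthant inequalities.

For a natural subclass we can treat every degree, integral or not. Given nonnegative edge weightings $w^1,\dots,w^m$ of a graph, let MAX CUT$_p$ be the problem of maximizing $\sum_t w^t(S,\bar S)^p$. Define

$$
\alpha_p=\min_{\pi/2\le\theta\le\pi}\frac{2(\theta/\pi)^p}{1-\cos\theta}.
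$$

Then $\alpha_1=\alpha$, and $\alpha_p=2^{1-p}$ if and only if $p\ge\pi/2$.

**Theorem 1.3.** *For fixed real $p\ge1$ and $\epsilon>0$, MAX CUT$_p$ has a randomized $(\alpha_p-\epsilon)$-approximation algorithm. Approximation within $\alpha_p+\epsilon$ is NP-hard if $p\ge\pi/2$, and is NP-hard under the Unique Games Conjecture if $p<\pi/2$.*

Section 2 describes the algorithm for large $d$, and Section 3 analyzes it. Section 4 proves Theorem 1.2. Section 5 treats degree two and sums of powers, and Section 6 lists open questions.

## 2. The Randomized Approximation Algorithm

We first discard the terms that vanish identically. From each remaining term we delete, one at a time, factors that are implied by the others. The edges of a term $C$ then form a forest. We call its nontrivial components $K_1,\dots,K_m$ the *blocks* of $C$, so that $\sum_l(|K_l|-1)\le d$. There are signs $\sigma_i$, depending on $C$, such that $C$ is satisfied exactly when $\sigma_iy_i$ is constant on each block. Let $l(i)$ index the block containing $i$.

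We use the following semidefinite program, in which $M^C$ has one row and column for each block of $C$:

$$
(P_d)\qquad
\begin{aligned}
\text{Max}\quad&\sum_Cw_Cz_C\\
\text{subject to:}\quad&\big(\sigma_i\sigma_j\,v_i\cdot v_j-M^C_{l(i)l(j)}\big)_{i,j\in K_1\cup\dots\cup K_m}\succeq0&&\forall C\\
&M^C\succeq0,\quad M^C_{ll}=z_C\ \text{ for all } l,\quad 0\le z_C\le1&&\forall C\\
&v_i\cdot v_i=1&&\forall i\in V.
\end{aligned}
$$

To see that this is a relaxation, take an assignment $y$ and set $v_i=y_i$. If $C$ is not satisfied, put $z_C=0$ and $M^C=0$. Otherwise put $z_C=1$ and $M^C=aa^T$, where $a_l$ is the common value of $\sigma_iy_i$ on $K_l$.

For $d\ge5$, define $\lambda>0$ and $\tau\in(0,1)$ by

$$
\lambda^2=\tfrac23,\qquad \lambda^2\tau^2e^{-\tau^2}=\tfrac1d. \tag{1}
$$

The algorithm is as follows.

1. Solve $(P_d)$.
2. Draw a standard Gaussian vector $g$.
3. Independently for each $i$, set $y_i=1$ with probability $\frac12\big(1+\lambda\sin(\tau\,g\cdot v_i)\big)$, and $y_i=-1$ otherwise.

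Steps 2 and 3 belong to the family of roundings studied by Feige and Langberg [2006]. We analyze our algorithms in exact arithmetic. Solving the program and sampling to finite precision account for the $\epsilon$ in the theorems.

The choice (1) has a simple explanation. The rounding multiplies small correlations by $\gamma=\lambda^2\tau^2e^{-\tau^2}$. Suppose the $d$ edges of a term lie in orthogonal planes, each with signed correlation $\rho$. Then $z_C=(1+\rho)/2$ is feasible, and the term is satisfied with probability $2^{-d}(1+\gamma d\rho+o(\rho))$. This can be at least $2^{1-d}z_C$ for both signs of $\rho$ only if $\gamma=1/d$. At $\rho=0$ there is equality, so the analysis can afford no loss there.

## 3. Analysis of the Algorithm

By linearity of expectation, the case $d\ge d_0$ of Theorem 1.1 is a consequence of the next theorem. Throughout this section, the constants in $O(\cdot)$ are absolute.

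**Theorem 3.1.** *If $d$ is sufficiently large, every term $C$ is satisfied with probability at least $2^{1-d}z_C$.*

Fix a term, and write $z=z_C$, $\rho=2z-1$ and $U_i=\sigma_i\,g\cdot v_i$. By the constraints of $(P_d)$, we may realize these Gaussians as

$$
U_i=A_{l(i)}+W_i, \tag{2}
$$

where $A$ and $W$ are independent centered Gaussian vectors, $\operatorname{Var}A_l=z$ and $\operatorname{Var}W_i=1-z$. The correlations within $A$ and within $W$ are arbitrary.

We may assume that $\sum_l(|K_l|-1)=d$. Otherwise we add, for the analysis only, independent blocks of size two that satisfy (2). This can only lower the probability of success.

Put $m_i=\lambda\sin\tau U_i$ and

$$
F_l=\frac12\Big(\prod_{i\in K_l}(1+m_i)+\prod_{i\in K_l}(1-m_i)\Big).
$$

Given $U$, the blocks succeed independently, with probabilities $2^{1-|K_l|}F_l$. We must therefore show that

$$
G:=E\prod_lF_l\ \ge\ 1+\rho. \tag{3}
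$$

This follows from the last two of the three lemmas below.

**Lemma 3.2.** *There is an absolute constant $\kappa_0>0$ with the following property. Let $(\Theta_1,\dots,\Theta_m)$ be a centered Gaussian vector, of any length, whose coordinates all have the same variance $\kappa\le\kappa_0$. Then for all $a_j\in\mathbb R$ and $r_j\in[0,\frac12]$,*

$$
E\prod_j\big(1-r_j\cos(\Theta_j+a_j)\big)\ \ge\ \prod_j\big(1-r_je^{-\kappa/2}\big).
$$

**Lemma 3.3.** *For large $d$, inequality (3) holds if all blocks have size two.*

**Lemma 3.4.** *For large $d$, inequality (3) holds if some block has size at least three.*

Lemma 3.2 says that independent, unshifted variables are the worst case. The inequalities of Šidák [1967], Nakamura and Tsuji [2025] and Mulgund [2026] reach similar conclusions for symmetric unimodal or centered log-concave factors. They do not apply here, since $1-r\cos t$ has a minimum at the origin. A closer relative is the inequality $E\prod X_j^2\ge\prod EX_j^2$ of Frenkel [2008].

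Our proof uses the Gibbs variational principle. We start from the measure that is optimal in the independent case and stretch it slightly along the directions of large variance. Stretching gains a term of order $\kappa^2$, and all errors are of higher order.

**Proof of Lemma 3.2.** Both sides are affine in each $r_j$. We may thus take $r_j\in\{0,\frac12\}$ and, after dropping trivial factors, $r_j=\frac12$ for all $j$. Assume $0<\kappa\le\frac12$, and put

$$
\omega=\sqrt\kappa,\qquad \Lambda(t)=\log(1-\tfrac12\cos t),\qquad Z=1-\tfrac12e^{-\kappa/2}.
$$

Write $\Theta=\omega P^{1/2}g$, where $P$ is a correlation matrix and $g$ is standard Gaussian in $\mathbb R^m$.

Let $\varphi$ be the standard normal density. Let $Y=(Y_1,\dots,Y_m)$ have independent coordinates with density $e^{\Lambda(\omega y)}\varphi(y)/Z$. Direct integration gives

$$
E\cos tY_1=e^{-t^2/2}\chi(\kappa t^2),\qquad \chi(x)=1-q(\cosh\sqrt x-1), \tag{4}
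$$

where $q=e^{-\kappa/2}/(2Z)\in[\frac12,1]$. In particular $EY_1^2=1+s$, with $s=q\kappa$.

Define the commuting symmetric matrices

$$
H=(P-I)(P+I)^{-1},\qquad L=(I+\eta H)^{1/2},\qquad N=P^{1/2}L,\qquad\text{where }\eta=s/2.
$$

The eigenvalues of $H$ lie in $[-1,1]$. We measure gains and losses in units of

$$
\Delta=\operatorname{tr}(P-I)H=\operatorname{tr}H^2+\operatorname{tr}PH^2\ge0.
$$

Let $\nu_j=\sum_lN_{jl}^2=1+\eta(PH)_{jj}$. The Cauchy–Schwarz inequality gives $(PH)_{jj}^2\le(PH^2)_{jj}\le1$. Hence

$$
\nu_j\in[\tfrac34,\tfrac54],\qquad \sum_j(\nu_j-1)^2\le\eta^2\Delta. \tag{5}
$$

If $x$ is an eigenvalue of $P$ and $h=(x-1)/(x+1)$, then

$$
\big|\sqrt{x(1+\eta h)}-1\big|\le|\sqrt x-1|+\sqrt x\,|h|\le\frac{2|x-1|}{\sqrt{x+1}}.
$$

It follows that

$$
\sum_{j\ne l}N_{jl}^2\le\operatorname{tr}(N-I)^2\le4\Delta. \tag{6}
$$

Let $D(\cdot)$ denote relative entropy with respect to the standard Gaussian. The Gibbs principle states that $\log Ee^{\Psi(g)}\ge E\Psi(LY)-D(LY)$ for bounded $\Psi$. Put $\psi(\nu)=E\Lambda(\omega\sqrt\nu\,Y_1)$. Then $D(Y_1)=\psi(1)-\log Z$. A linear change of variables gives

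$$
\begin{aligned}
D(LY)&=mD(Y_1)+\frac{1+s}2\,\eta\operatorname{tr}H-\frac12\log\det(I+\eta H)\\
&\le mD(Y_1)+\frac{s\eta}2\operatorname{tr}H+\frac{\eta^2}2\Delta,
\end{aligned}
$$

since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$. Writing $\Xi=NY$, we obtain

$$
\log E\prod_je^{\Lambda(\Theta_j+a_j)}-m\log Z\ \ge\ \sum_j\big[E\Lambda(\omega\Xi_j+a_j)-\psi(1)\big]-\frac{s\eta}2\operatorname{tr}H-\frac{\eta^2}2\Delta. \tag{7}
$$

We bound the sum in three steps.

*(i) The shifts can be removed.* Let $\Gamma(a)=E\Lambda(\omega\Xi_j+a)$. The variable $\Xi_j$ is symmetric and has variance at most 2. Thus $\Gamma$ is even and $2\pi$-periodic, and both $\Gamma-\Lambda$ and $\Gamma''-\Lambda''$ are uniformly $O(\omega)$.

Since $\Lambda''(0)=1$, we can fix $a_0>0$ with $\Lambda''\ge\frac12$ on $[-a_0,a_0]$. For $a_0\le|a|\le\pi$ we have $\Lambda(a)\ge\Lambda(a_0)>\Lambda(0)$. So for small $\kappa$, the function $\Gamma$ is convex on $[-a_0,a_0]$ and exceeds $\Gamma(0)$ on the rest of the period. Therefore $\Gamma(a_j)\ge\Gamma(0)$.

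*(ii) The variable $\Xi_j$ can be replaced by $\sqrt{\nu_j}\,Y_1$.* Expand $\Lambda(t)=\sum_{k\ge0}c_k\cos kt$. As $\Lambda$ is smooth, $\sum_k k^4|c_k|<\infty$. Fix $j$ and $k$, and set $x_l=k^2\kappa^2N_{jl}^2$ and $x=\sum_lx_l=k^2\kappa^2\nu_j$. By (4),

$$
E\cos(k\omega\Xi_j)-E\cos(k\omega\sqrt{\nu_j}\,Y_1)=e^{-k^2\kappa\nu_j/2}\Big(\prod_l\chi(x_l)-\chi(x)\Big).
$$

Regard $\prod_l\chi(x_l)$ and $\chi(x)$ as power series in $x_1,\dots,x_m$. The coefficients of each are bounded in absolute value by those of $e^{x_1+\dots+x_m}$. The two series agree on all powers of $x_j$ alone and on all linear monomials. Their difference is therefore at most

$$
2\big(e^x-e^{x_j}-(x-x_j)\big)\le2xe^x(x-x_j)
$$

in absolute value. Since $\kappa\le\frac12$, the factor $e^x$ is absorbed by $e^{-k^2\kappa\nu_j/2}$. Summing over $k$ and $j$ and using (6), we get

$$
\sum_j\big|E\Lambda(\omega\Xi_j)-\psi(\nu_j)\big|=O(\kappa^4)\Delta.
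$$

*(iii) The change in the variances is a gain.* Integration by parts gives

$$
\psi'(1)=\frac1{2Z}\int y\,\big(e^{\Lambda(\omega y)}\big)'\varphi(y)\,dy=\frac{EY_1^2-1}2=\frac s2.
$$

Since $\Lambda''=O(1)$ and $\Lambda'(t)=O(|t|)$, we also have $\psi''=O(\kappa)$ on $[\frac34,\frac54]$. By (5),

$$
\sum_j\big[\psi(\nu_j)-\psi(1)\big]\ge\frac{s\eta}2\operatorname{tr}PH-O(\kappa\eta^2)\Delta.
$$

Together, the three steps show that the right side of (7) is at least

$$
\Big(\frac{s\eta}2-\frac{\eta^2}2-O(\kappa^3)\Big)\Delta=\Big(\frac{s^2}8-O(\kappa^3)\Big)\Delta.
$$

As $s\ge\kappa/2$, this is nonnegative when $\kappa$ is below an absolute constant. ∎

**Proof of Lemma 3.3.** For $K_l=\{i,j\}$, let $B_l=\tau(W_i-W_j)$ and $b_l=1+\frac13\cos B_l$. Then

$$
F_l=1+m_im_j=b_l-\tfrac13\cos\big(2\tau A_l+\tau(W_i+W_j)\big).
$$

Condition on $W$. We have $1/(3b_l)\le\frac12$, and for large $d$ the variance $4\tau^2z$ of $2\tau A_l$ is at most $\kappa_0$. Lemma 3.2 therefore yields

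$$
G\ge E\prod_l\big(1-\tfrac13e^{-2\tau^2z}+\tfrac13\cos B_l\big).
$$

This product is a polynomial with nonnegative coefficients in the variables $\cos B_l$. Let $T$ be a set of blocks, and let the $\xi_l$ be independent uniform signs. By Jensen's inequality,

$$
E\prod_{l\in T}\cos B_l=E_\xi\exp\Big(-\tfrac12\operatorname{Var}_W\sum_{l\in T}\xi_lB_l\Big)\ge\exp\Big(-\tfrac12\sum_{l\in T}\operatorname{Var}B_l\Big)\ge e^{-2\tau^2(1-z)|T|}.
$$

Using (1), we conclude that

$$
G\ge\Big(1+\tfrac13e^{-2\tau^2(1-z)}-\tfrac13e^{-2\tau^2z}\Big)^d=\Big(1+\frac Sd\Big)^d,\qquad S=\frac{\sinh\tau^2\rho}{\tau^2}.
$$

Now $|\rho|\le|S|<2$. Also $|S-\rho|\le\rho^2/5$, because $\sinh x-x\le x^3/5$ on $[0,1]$. Bernoulli's inequality gives

$$
G\ge(1+S/2)^2=1+S+S^2/4\ge1+\rho.\qquad∎
$$

**Proof of Lemma 3.4.** By Jensen's inequality, $\log G\ge\sum_lE\log F_l$. This step loses about $1/(2d)$ in all, and we show that a single block of size three or more repays the loss. Note that $\lambda^2\tau^2=1/d+O(d^{-2})$.

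First let $K_l=\{i,j\}$, and put $x=EU_iU_j$. By (2), $x\ge\rho$. We have

$$
Em_im_j=\frac{\sinh\tau^2x}{\tau^2d}=\frac xd+O(d^{-3}),\qquad |m_im_j|\le\min\{\tfrac23,\ \lambda^2\tau^2|U_iU_j|\},
$$

and $EU_i^2U_j^2=1+2x^2$. We expand the logarithm to second order and use the fact that $x/d-x^2/d^2$ increases on $[-1,1]$. This gives

$$
E\log F_l\ge\frac\rho d-\frac{1+2\rho^2}{2d^2}-O(d^{-3}). \tag{8}
$$

Next let $|K_l|=k\ge3$. Then

$$
\log F_l=\tfrac12\sum_{i\in K_l}\log(1-m_i^2)+\log\cosh\sum_{i\in K_l}\operatorname{artanh}m_i.
$$

The function $\ell(a)=E[\operatorname{artanh}m_i\mid A_l=a]$ does not depend on $i$, and it equals $\lambda\tau a+O(\tau^3(1+|a|^3))$. Since $\log\cosh$ is convex,

$$
E\log F_l\ge f(k):=\tfrac k2E\log(1-m_i^2)+E\log\cosh\big(k\,\ell(A_l)\big).
$$

The function $f$ is convex. For $k\in\{2,3\}$, Taylor expansion gives $f(k)=(k^2z-k)/(2d)+O(d^{-2})$. Hence

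$$
f(3)=\frac{2\rho}d+\frac{1+z}{2d}+O(d^{-2}),\qquad f(3)-f(2)=\frac\rho d+\frac{1+z}{2d}+O(d^{-2}).
$$

For large $d$ the second quantity exceeds $\rho/d$. By convexity, uniformly in $k\ge3$,

$$
E\log F_l\ge\frac{(k-1)\rho}d+\Big[\frac{1+z}{2d}-O(d^{-2})\Big], \tag{9}
$$

and the bracket is positive.

Add (8) and (9) over all blocks, keeping one of the brackets. There are at most $d$ blocks of size two, so

$$
\log G\ge\rho+\frac{1+\rho-4\rho^2}{4d}-O(d^{-2}).
$$

The case $\rho=-1$ of (3) is trivial. On $(-1,1]$ we have $\log(1+\rho)\le\rho-\rho^2/4$. Therefore

$$
\log G-\log(1+\rho)\ge\frac{1+\rho+(d-4)\rho^2}{4d}-O(d^{-2})\ge\frac3{16d}-O(d^{-2}),
$$

which is positive for large $d$. ∎

## 4. Optimality of the Performance Guarantee

By a *family* we mean an explicitly given probability distribution over *groups*, where each group is a probability distribution on the edges of a graph. Loops are allowed. Given a cut, let $T$ be the fraction of a random group that is cut.

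Maximizing $ET^p$ is an instance of MAX CUT$_p$. For an integer $p=d$ it is also an instance of $(Q_d)$ with all signs $-1$, because $ET^d$ is the probability that $d$ independent edges from a random group are all cut. Theorem 1.2 is thus a consequence of the following.

**Theorem 4.1.** *For fixed real $p\ge1$ and $\epsilon>0$, it is NP-hard to distinguish families with $\max ET^p\ge\frac12-\epsilon$ from families with $\max ET^p\le2^{-p}+\epsilon$.*

**Proof.** We use the long-code method of Håstad [2001]. A Label Cover instance is a biregular bipartite graph with a map $\pi_{uv}:[R]\to[R']$ on each edge $uv$. The edge is satisfied if $\pi_{uv}$ sends the label of $v$ to the label of $u$. For every $\zeta>0$ there are $R$ and $R'$ for which it is NP-hard to distinguish satisfiable instances from those of value at most $\zeta$ [Arora et al. 1998; Raz 1998].

Our vertices are the pairs $(v,x)$ with $x\in\{-1,1\}^R$, so a cut is a collection of Boolean functions $f_v$. A group is specified by a uniform $u$ and a uniform $\xi\in\{-1,1\}^{R'}$. To draw an edge from this group, choose a random neighbor $v$ of $u$, a uniform $x$, and a sign vector $\mu$ whose coordinates are independently $-1$ with probability $\delta$. Join $(v,x)$ to $(v,\ x\cdot(\xi\circ\pi_{uv})\cdot\mu)$, where products are coordinatewise.

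If a labeling $a$ satisfies every edge, take $f_v(x)=x_{a(v)}$. Then $T=1-\delta$ whenever $\xi_{a(u)}=-1$, so $ET^p\ge(1-\delta)^p/2$.

Now suppose the value is at most $\zeta$, and consider any cut. Let $\pi^{\rm odd}_{uv}(S)$ be the set of labels with an odd number of preimages in $S$. Fourier expansion gives

$$
T=\frac12-\frac12\sum_Bc_u(B)\prod_{b\in B}\xi_b,\qquad c_u(B)=E_v\sum_{S:\ \pi^{\rm odd}_{uv}(S)=B}\hat f_v(S)^2(1-2\delta)^{|S|}\ge0.
$$

Hence $E_\xi T\le\frac12$ and $\operatorname{Var}_\xi T=\frac14\sum_{B\ne\emptyset}c_u(B)^2$.

Label $v$ by a random element of a set $S$ drawn with probability $\hat f_v(S)^2$. Label $u$ by a random element of a set $B$ drawn with probability $c_u(B)$; these numbers sum to at most one. Use an arbitrary label if no nonempty set is drawn. When $B=\pi^{\rm odd}_{uv}(S)\ne\emptyset$, the edge $uv$ is satisfied with probability at least $1/|S|\ge2\delta(1-2\delta)^{|S|}$. Thus

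$$
\zeta\ge2\delta\,E_u\sum_{B\ne\emptyset}c_u(B)^2=8\delta\,E_u\operatorname{Var}_\xi T.
$$

Since $t^p$ is increasing and $p$-Lipschitz on $[0,1]$, we get $ET^p\le2^{-p}+p\sqrt{\zeta/(8\delta)}$. It remains to choose $\delta$, and then $\zeta$, small enough. ∎

## 5. Other Degrees

### 5.1 Unrestricted Quadratic Forms

For $d=2$ we solve $(P_2)$. We then round by a random hyperplane with probability $\pi/4$, and output a uniformly random assignment otherwise. The analysis needs an inequality for spherical tetrahedra, of the kind that Zwick [2002] proved by computer.

**Lemma 5.1.1.** *Let $J$ be the all-ones matrix and let $q\ge0$. If four unit vectors have Gram matrix $R\succeq qJ$, then they lie on one side of a random hyperplane with probability at least $\frac18\big(1+\frac4\pi(4q-1)\big)$.*

We use two known results. Let $\Phi$ be the normal distribution function, $R$ a $k\times k$ correlation matrix, and $X\sim N(0,R)$.

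- (a) If $R\succeq J/k$, then $\Pr[X_i\le c\ \forall i]\ge\Phi(c)^k$ for every real $c$ [Mulgund 2026, Theorem 2.1].
- (b) If $R\succ0$ and $b>0$, then [Bakshi 2026, inequality (9)]

$$
\log\Pr[X\ge0]\ge k\min_a\Big\{\frac{a^2}2+\log\Phi(b-a)\Big\}-\frac{b^2}2\mathbf 1^TR^{-1}\mathbf 1 .
$$

**Proof of Lemma 5.1.1.** Put $u=4q-1$. We must show that $16\Pr[X\ge0]\ge1+4u/\pi$. The cases $q=0$ and $q=1$ are trivial, and by continuity we may assume $R\succ0$.

*Case 1: $u\ge0$.* We argue as in Section 3 of Bakshi [2026]. With $r=u/3$, write $R=rJ+(1-r)R'$, where $R'\succeq J/4$ is a correlation matrix. Condition on the standard Gaussian $g_0$ that accounts for $rJ$, and apply (a). With the symmetric variable $V=2\Phi\big(g_0\sqrt{r/(1-r)}\big)-1$, this gives

$$
16\Pr[X\ge0]\ge E(1+V)^4\ge1+6EV^2=1+\tfrac{12}\pi\arcsin r\ge1+\tfrac{4u}\pi.
$$

*Case 2: $u<0$.* For $t\le0$, let $a=\varphi(t)/\Phi(t)$ and $b=t+a$. A variable $N(t,1)$ conditioned to be positive has mean $b$, variance $1-ab$ and second moment $1+tb$, so all three numbers are positive. Also $a'=-ab$. Hence $u(t)=t/a$ has derivative $(1+tb)/a>0$, and it ranges over $(-1,0]$. Choose $t$ with $u(t)=u$.

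The convex function minimized in (b) is stationary at this $a$. Moreover, $R\succeq qJ$ implies $\mathbf 1^TR^{-1}\mathbf 1\le1/q=4a/b$. Thus

$$
16\Pr[X\ge0]\ge\Omega(t):=(2\Phi(t))^4e^{-2ta}.
$$

Differentiation gives $\Omega'=2a^2\Omega\,u'$ and $(\log a^2\Omega)'=-2t(1-ab)\ge0$. So for $t\le0$, the quantity $2a^2\Omega$ is at most its value $4/\pi$ at zero. Consequently $\Omega-4u/\pi$ is nonincreasing on $(-\infty,0]$, and it equals 1 at zero. ∎

Consider a nonconstant term, and list the four signed vectors of its two edges, with repetitions if necessary. Let $x$ be the entry of $M^C$ indexed by the blocks of these two edges, and put $q_\pm=(z_C\pm x)/2\ge0$. The Gram matrix of the four vectors dominates $q_+J$. After the last two vectors are negated, it dominates $q_-J$.

The two corresponding events in Lemma 5.1.1 are disjoint, and each implies that the term is satisfied. The algorithm therefore satisfies the term with probability at least

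$$
\frac\pi4\cdot\frac14\Big(1+\frac4\pi(2z_C-1)\Big)+\Big(1-\frac\pi4\Big)\frac14=\frac{z_C}2.
$$

This completes the proof of Theorem 1.1.

### 5.2 Sums of Powers

We now prove Theorem 1.3. The logarithmic derivative of $(\theta/\pi)^p/\sin^2(\theta/2)$ is $(p-\theta\cot(\theta/2))/\theta$. The function $\theta\cot(\theta/2)$ decreases on $(0,\pi]$ and equals $\pi/2$ at $\theta=\pi/2$. It follows that $\alpha_p=2^{1-p}$ exactly when $p\ge\pi/2$. It also follows that

$$
(\theta/\pi)^p\ge\alpha_p\sin^2(\theta/2)\qquad\text{for }0\le\theta\le\pi,\ \ 1\le p\le\pi/2. \tag{10}
$$

*The algorithm.* For an edge $e=ij$, let $x_e=(1-v_i\cdot v_j)/2=\sin^2(\theta_e/2)$. We maximize

$$
\sum_t\Big(\sum_ew^t_e\,x_e^{1/p}\Big)^p
$$

over unit vectors. This is a relaxation of MAX CUT$_p$. Its objective is concave in the Gram matrix by the reverse Minkowski inequality, so it can be solved to any desired accuracy by convex programming.

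By Jensen's inequality, it suffices to cut each edge with probability at least $(\alpha_px_e)^{1/p}$. For $p\le\pi/2$, a random hyperplane does so by (10). For $p>\pi/2$, use a random hyperplane with probability $\gamma=\pi/(2p)$ and a uniform cut otherwise. By the weighted AM–GM inequality and (10) with exponent $\pi/2$,

$$
2\Pr[e\text{ is cut}]=\gamma\,\frac{2\theta_e}\pi+1-\gamma\ge\Big(\frac{2\theta_e}\pi\Big)^\gamma\ge(2x_e)^{1/p},
$$

as required.

*Hardness.* For $p\ge\pi/2$, apply Theorem 4.1. For smaller $p$, we arrange the edges of the reduction of Khot et al. [2007] into groups.

Fix a rational $c=\sin^2(\theta/2)\in[\frac12,1)$. Take a bipartite unique game, regular on the side of $u$, with permutations $\pi_{uv}$ of $[R]$. A group is specified by $u$ and by $\xi\in\{-1,1\}^R$, whose coordinates are independently $-1$ with probability $c$. Its edges join $(v,\ x\circ\pi_{uv})$ to $(v',\ (x\cdot\xi\cdot\mu)\circ\pi_{uv'})$. Here $v$ and $v'$ are independent neighbors of $u$, and $x$ and $\mu$ are as in Section 4.

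If a labeling $a$ has value at least $1-\delta$, the cut $f_v(x)=x_{a(v)}$ has $E[T\mid\xi_{a(u)}=-1]\ge1-3\delta$. Hence $ET^p\ge c(1-3\delta)^p$.

For an arbitrary cut, put $g_u(x)=E_vf_v(x\circ\pi_{uv})$. Then

$$
T=\frac12-\frac12\sum_S\hat g_u(S)^2(1-2\delta)^{|S|}\prod_{i\in S}\xi_i.
$$

Call $u$ *typical* if $\sum_{S\ni i,\,|S|\le k}\hat g_u(S)^2\le\zeta$ for all $i$. For $k$ large and $\zeta$ small, the Majority Is Stablest theorem for nonpositive correlation gives $E_\xi T\le\theta/\pi+\delta$ for every typical $u$ [Mossel et al. 2010; Khot et al. 2007]. By the influence decoding of Khot et al., all but a $\delta$ fraction of the $u$ are typical when the value of the game is small enough in terms of $\delta$, $k$ and $\zeta$.

We may also require that $\zeta+(1-2\delta)^k\le\delta^3$. Flipping $\xi_i$ changes $T$ by at most $I_i=\sum_{S\ni i}\hat g_u(S)^2(1-2\delta)^{|S|}$. For typical $u$ we have $\max_iI_i\le\delta^3$ and $\sum_iI_i\le1/(2\delta)$. The Efron–Stein inequality then gives $\operatorname{Var}_\xi T\le\delta^2$. Therefore

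$$
ET^p\le(\theta/\pi)^p+(2p+1)\delta.
$$

As $\delta\to0$, the ratio between the two cases tends to $(\theta/\pi)^p/c$, whose infimum is $\alpha_p$. ∎

## 6. Concluding Remarks

The main question left open is whether Theorem 1.1 holds for $3\le d<d_0$. It would follow from a stronger geometric statement, which we have not been able to prove: under the constraints of $(P_d)$, a random hyperplane satisfies each term with probability at least

$$
\Big(\frac2\pi\arcsin\sqrt{z_C}\Big)^d.
$$

In other words, edges lying in orthogonal planes would be the worst case. Using the hyperplane with probability $\pi/(2d)$, as in Section 5.2, would then give the ratio $2^{1-d}$ for every $d\ge2$.

A second question is to find the full range of variances and amplitudes for which Lemma 3.2 holds. Our proof is perturbative in the variance, although it is uniform in the number of factors and in their correlations.
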